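# A Short Proof of the Regret Bound for Gaussian Process Bandit Optimization under Heavy-tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process (GP) bandit optimization when the noise has only a bounded $(1+\epsilon)$-th moment, $\epsilon\in(0,1]$. Park and Lee stated that their median-of-means algorithm has regret $O(B\nu^{\frac1{1+\epsilon}}\gamma_TT^{\frac1{1+\epsilon}}\ln T)$. We give a short, self-contained proof for the same algorithm, parameters and assumptions. The proof applies Markov's inequality to one bounded product, and needs no self-normalized concentration theorem and no independence between the estimators. We also examine their companion bound for truncation. No algorithm can satisfy its displayed form with an instance-independent constant, and we prove a corrected bound for a modified truncation rule.

## 1 Introduction

In GP bandit optimization, a learner maximizes an unknown function in a reproducing kernel Hilbert space (RKHS) from noisy evaluations. Upper confidence bound (UCB) algorithms do this by placing a confidence band around a kernel regression estimate. Given a valid band, the regret analysis takes a few lines. Under heavy-tailed noise, the difficulty lies in proving the band for adaptively chosen points.

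Park and Lee [8] state two regret theorems for this problem. Let $B$ bound the RKHS norm, let $\gamma_T$ be the maximum information gain, and let $\nu$ and $\bar\nu$ bound the central and raw $(1+\epsilon)$-th moments of the payoffs. For median-of-means GP-UCB (MoM-GP-UCB), their Theorem 6 states

$$\mathcal R_T=O\big(B\nu^{\frac1{1+\epsilon}}\gamma_TT^{\frac1{1+\epsilon}}\ln T\big).\tag{1}$$

For the truncation algorithm CA-TGP-UCB, their Theorem 4 states

$$\mathcal R_T=O\big((B\gamma_T+\bar\nu\sqrt{\gamma_T})T^{\frac1{1+\epsilon}}\big).\tag{2}$$

We take (1) as the main theorem, since it attains the rate $\tilde O(\gamma_TT^{\frac1{1+\epsilon}})$ in terms of the central moment.

The argument for (1) in [8] truncates the noise and splits each estimator's error into three terms. It bounds them by a self-normalized concentration theorem, a bias estimate and a union bound, and then passes to the median by the Azuma–Hoeffding inequality. We replace this chain by one calculation. Each estimator receives a score in $[1,2]$, equal to $2$ whenever its confidence band fails. The product of the scores grows slowly in expectation, but it is large if half of the estimators fail.

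Our contributions are as follows:

- We prove (1), including the explicit inequality behind it in [8], for the unchanged algorithm (Theorem 2). The complete proof is Appendices A.1 and A.2, together with the linear algebra of Appendix C.
- Separately, we show that (2) cannot hold with an instance-independent constant (Proposition 3). We prove a replacement after changing the truncation threshold and the confidence parameter (Theorem 5).

## 2 Related Work

Srinivas et al. [11] introduced GP-UCB and its analysis by information gain. Bubeck et al. [2] brought truncation and the median of means to heavy-tailed bandits. For linear bandits, Shao et al. [10] repeated each action and aggregated parallel least-squares estimates. In the kernel setting, Chowdhury and Gopalan [3] combined truncation with feature approximation, and Zhou and Tan [15] did the same for the median of means. The algorithms of [8] avoid feature approximation. Xue et al. [14] truncate each payoff once, according to its leverage, and our second algorithm uses a rule of that form. Tajdini et al. [12] obtained regret $\tilde O(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}})$ for linear bandits.

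The median-of-means analyses in [8, 10, 15] first show that each estimator succeeds with constant probability and then amplify that probability. Adaptivity complicates both steps. In [8, (77)–(85)], regression weights are taken out of conditional expectations, although they depend on later actions and hence on the noise being averaged. In [8, (92)–(93)], only marginal failure probabilities are available, while the estimators are coupled through their shared actions. Our proof uses neither step.

Self-normalized bounds are commonly proved by the method of mixtures [1, 5] or by following the normalized error one step at a time [4]. The closest argument to ours is that of Martinez-Taboada et al. [7], who treat light-tailed noise by combining Pinelis's potential $\cosh\|\cdot\|$ [9] with monotonicity of the design operator. We borrow this scheme. What we add is a bounded potential suited to heavy tails, and its product over the estimators. The one-step estimate for this potential is in the spirit of the von Bahr–Esseen inequality [13].

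## 3 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $k$ be a continuous positive definite kernel with $k(x,x)=1$, which covers the squared exponential (SE) and Matérn kernels of [8]. Write $\mathcal H$ for its RKHS, $\phi(x)=k(\cdot,x)$ for the feature map, and $p=1+\epsilon\in(1,2]$.

In round $t$, the learner plays $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\eta_t$. Its cumulative regret is $\mathcal R_T=\sum_{t\le T}(f(x_*)-f(x_t))$, where $x_*$ maximizes $f$.

**Assumption 1** (Boundedness). *The objective satisfies $\|f\|_{\mathcal H}\le B$, where $B\ge1$.*

The normalization $B\ge1$ is the condition $\sqrt{k(x,x)}\le B$ stated and used in [8].

**Assumption 2** (Heavy-tailed noise). *Let $\mathcal F_t$ be generated by the actions and noises through round $t$. For some $\nu>0$ and all $t$, we have $\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[|\eta_t|^p\mid\mathcal F_{t-1}]\le\nu$.*

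The algorithms break ties by a fixed measurable rule, so $x_t$ is $\mathcal F_{t-1}$-measurable. For truncation, $\bar\nu>0$ denotes a bound on $\mathbb E[|y_t|^p\mid\mathcal F_{t-1}]$.

## 4 Algorithms

Given points $x_1,\dots,x_n$, put $K_n=[k(x_i,x_j)]_{i,j\le n}$, $\mathbf k_n(x)=[k(x,x_i)]_{i\le n}$, and

$$\sigma_n^2(x)=k(x,x)-\mathbf k_n(x)^\top(K_n+\lambda I)^{-1}\mathbf k_n(x),\qquad\sigma_0=1,$$

where $\lambda>0$. The analysis also uses

$$\phi_i=\phi(x_i),\qquad W_n=\lambda I+\sum_{i\le n}\phi_i\otimes\phi_i,\qquad w_i=\|W_i^{-1/2}\phi_i\|=\lambda^{-1/2}\sigma_i(x_i).$$

**Definition 1** (Maximum information gain [11]). *For a compact convex set $D\supseteq\mathcal X$, let $\gamma_n=\max_{x_1,\dots,x_n\in D}\frac12\ln\det(I+\lambda^{-1}K_n)$.*

The sequence $\gamma_n$ is nondecreasing, and $\gamma_1=\frac12\ln(1+1/\lambda)$.

**Median-of-means GP-UCB.** The first algorithm is that of [8], with the episode length rounded up to an integer. Its points $x_n$ are indexed by episodes.

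> **Algorithm 1** MoM-GP-UCB [8]
>
> **Input:** $T,\mathcal X,k,\lambda,\epsilon,\nu,B$ and $\delta,\delta'\in(0,1]$.
>
> **Initialization:** $\ell=\lceil8\ln(2T/\delta')\rceil$, $N=\lfloor T/\ell\rfloor$, $\tilde\mu_0=0$.
>
> **For** $n=1,\dots,N$:
>
> 1. Set $\alpha_n=n^{\frac1p-\frac12}(4\nu)^{\frac1p}\big(2B\lambda^{-1/2}\sqrt{\gamma_n+\ln(1/\delta)}+\frac14\big)+B$.
> 2. Choose $x_n\in\arg\max_{x\in\mathcal X}\ \tilde\mu_{n-1}(x)+\alpha_n\sigma_{n-1}(x)$.
> 3. Play $x_n$ for $\ell$ rounds and observe $y_{n,j}=f(x_n)+\eta_{n,j}$ for $j\le\ell$.
> 4. Set $\mu_{n,j}(x)=\mathbf k_n(x)^\top(K_n+\lambda I)^{-1}[y_{1,j},\dots,y_{n,j}]^\top$ and $\tilde\mu_n(x)=\operatorname{median}_{j\le\ell}\mu_{n,j}(x)$.

Any remaining rounds are played arbitrarily.

**Lemma 1** (Confidence interval of Algorithm 1). *Under Assumptions 1 and 2, for each $1\le n\le N$, with probability at least $1-e^{-\ell/8}$,*

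$$|\tilde\mu_n(x)-f(x)|\le\alpha_n\sigma_n(x)\quad\text{for all }x\in\mathcal X.$$

*Proof sketch of Lemma 1.* The error of $\mu_{n,j}$ at every $x$ is controlled by the single number $Z_{n,j}=\|W_n^{-1/2}\sum_{i\le n}\eta_{i,j}\phi_i\|$. For a suitable radius $r$, consider

$$P_n=\prod_{j\le\ell}\big(1+\min\{Z_{n,j}^2/r^2,1\}\big).$$

Adding a point to the design can only decrease the factors. Each new noise variable then changes just one factor, so the expectation can be bounded one observation at a time. This gives $\mathbb EP_n\le e^{0.221\ell}$, whereas failure of the median forces $P_n\ge2^{\ell/2}$. Appendix A.1 gives the details. □

**Theorem 2** (Cumulative regret bound of Algorithm 1). *Under Assumptions 1 and 2, for $T\ge\ell$, with probability at least $1-\delta'$,*

$$\mathcal R_{N\ell}\le2\ell\alpha_N\sqrt{2(1+\lambda)N\gamma_N}.\tag{3}$$

*Consequently, with a constant depending only on $\lambda$ and $\delta$,*

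$$\mathcal R_T=O\Big(B\nu^{\frac1{1+\epsilon}}\gamma_TT^{\frac1{1+\epsilon}}\ell^{\frac\epsilon{1+\epsilon}}+B\sqrt{\gamma_TT\ell}\Big).\tag{4}$$

Inequality (3) is exactly the explicit bound [8, (104)]. For fixed $\nu$ and $\delta'$, we have $\ell=O(\ln T)$, and both terms of (4) are absorbed in (1). Thus Theorem 2 contains [8, Theorem 6].

**Truncated GP-UCB.** The derivation of (2) in [8, (67)] has a constant depending only on $\lambda$ and $\delta$. Such a bound is impossible for $\delta<1/6$, because the coefficient of $\gamma_T$ in (2) does not grow with the noise level.

**Proposition 3** (Obstruction to (2)). *Fix $\epsilon=B=1$, $\lambda>0$ and $C>0$. There are an SE kernel, a domain, a horizon $T$ and Gaussian noise of variance $\nu$ with the following property. For every algorithm, some $f$ with $\|f\|_{\mathcal H}\le1$ satisfies*

$$\mathbb P\big\{\mathcal R_T>C(\gamma_T+\bar\nu\sqrt{\gamma_T})\sqrt T\big\}\ge\tfrac16,$$

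*where $\bar\nu=(\nu+1)^2$ as in [8].*

We therefore analyze a modified algorithm. In the notation of [8], it keeps the truncation weight $b_t=w_t^2$ and uses the threshold $h(x_t)=Lw_t$.

> **Algorithm 2** Truncated GP-UCB
>
> **Input:** $T,\mathcal X,k,\lambda,\epsilon,\bar\nu,B$ and $\delta\in(0,1]$.
>
> **Initialization:** $G=\max\{1,2\gamma_T\}$, $\Lambda=\ln(2/\delta)$, $L=(\bar\nu/\Lambda)^{\frac1p}(T/G)^{\frac1p-\frac12}$, $\alpha=B+4L\Lambda\sqrt{G/\lambda}$, $\hat\mu_0=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Play $x_t\in\arg\max_{x\in\mathcal X}\ \hat\mu_{t-1}(x)+\alpha\sigma_{t-1}(x)$ and observe $y_t$.
> 2. Set $\hat y_t=y_t\mathbb 1\{w_t|y_t|\le L\}$ and $\hat\mu_t(x)=\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}[\hat y_1,\dots,\hat y_t]^\top$.

**Lemma 4** (Confidence interval of Algorithm 2). *Under Assumptions 1 and 2, with probability at least $1-\delta$, we have $|\hat\mu_t(x)-f(x)|\le\alpha\sigma_t(x)$ for all $0\le t\le T$ and $x\in\mathcal X$.*

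**Theorem 5** (Cumulative regret bound of Algorithm 2). *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$\mathcal R_T=O\Big(B\sqrt{\gamma_TT}+\bar\nu^{\frac1{1+\epsilon}}\gamma_T^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\big(\ln\tfrac2\delta\big)^{\frac\epsilon{1+\epsilon}}\Big),$$

*with a constant depending only on $\lambda$.*

The proofs are in Appendix B. The exponent of $\gamma_T$ is at most one and matches the exponent of $d$ in [12]. Hence Algorithm 2 attains the rate $\tilde O(\bar\nu\gamma_TT^{\frac1{1+\epsilon}})$ announced in the introduction of [8], and it satisfies (2) whenever $\bar\nu^{1/p}=O(B)$.

## 5 Conclusion

The regret theorem for MoM-GP-UCB follows from ridge regression identities, one elementary inequality and Markov's inequality. Taking a product over the estimators handles the adaptive design and the median in the same step. For truncation, we ruled out an instance-independent constant in (2) and proved a replacement for a modified algorithm. We do not settle whether the unmodified CA-TGP-UCB satisfies (2) with an instance-dependent constant.

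## A Proofs for Algorithm 1

### A.1 Proof of Lemma 1

For $a\in\mathcal H$, define $\psi(a)=1+\min\{\|a\|^2,1\}$.

**Lemma 6** (One step). *For every $a\in\mathcal H$ and every mean-zero random vector $\xi\in\mathcal H$,*

$$\mathbb E\,\psi(a+\xi)\le\psi(a)\big(1+\tfrac54\mathbb E\|\xi\|^p\big).$$

*Proof.* Put $s=\|a\|$ and $z=\|\xi\|$. If $s\ge1$, then $\psi(a)$ is the maximum of $\psi$ and the claim is immediate. If $s<1$, then

$$\psi(a+\xi)-\psi(a)-2\langle a,\xi\rangle\le\min\{z^2,\ 1-s^2+2sz\}\le(1+s)z^p.$$

For the last inequality, use $z^{2-p}\le1+s$ when $z\le1+s$. When $z>1+s$, use $1-s^2\le(1-s)z$ and $z\le z^p$. Now take expectations and note that $1+s\le\frac54+s^2\le\frac54\psi(a)$. □

*Proof of Lemma 1.* Fix $n$, and let $r=r_n:=2(4\nu)^{1/p}n^{1/p-1/2}\sqrt{\gamma_n}$. Since $B\ge1$, we have $B+\lambda^{-1/2}r\le\alpha_n$. For $0\le m\le n$, define

$$S_{m,j}=\frac1r\sum_{i\le m}\eta_{i,j}\phi_i,\qquad P_m=\prod_{j\le\ell}\psi\big(W_m^{-1/2}S_{m,j}\big),\qquad A_m=\frac{5\nu}{4r^p}\sum_{i\le m}w_i^p.$$

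By Lemma 7(b), on every sample path,

$$A_n\le\frac5{16}\,2^{-p/2}\le\frac5{16\sqrt2}<0.221.\tag{5}$$

The quantities $\phi_m$, $W_m$ and $A_m$ are known at the start of episode $m$. Write $W_m^{-1/2}S_{m,j}=a_j+\xi_j$, where

$$a_j=W_m^{-1/2}S_{m-1,j},\qquad\xi_j=r^{-1}\eta_{m,j}W_m^{-1/2}\phi_m.$$

Given everything observed before $\eta_{m,j}$, the vector $\xi_j$ has mean zero and $p$-th moment at most $\nu w_m^p/r^p$. Apply Lemma 6 conditionally for $j=\ell,\ell-1,\dots,1$, and use $1+u\le e^u$:

$$\mathbb E[P_m\mid\mathcal F_{(m-1)\ell}]\le e^{\ell(A_m-A_{m-1})}\prod_{j\le\ell}\psi(a_j)\le e^{\ell(A_m-A_{m-1})}P_{m-1}.$$

The second inequality holds because $W_m^{-1}\preceq W_{m-1}^{-1}$ and $\psi$ is nondecreasing in the norm. Thus $P_me^{-\ell A_m}$ is a supermartingale starting at $1$, and (5) gives $\mathbb EP_n\le e^{0.221\ell}$. Since $\frac12\ln2>0.346$, Markov's inequality yields

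$$\mathbb P\{P_n\ge2^{\ell/2}\}\le e^{(0.221-0.346)\ell}=e^{-\ell/8}.$$

Suppose that $P_n<2^{\ell/2}$. All factors are at least $1$, so more than half of the indices $j$ satisfy $\|W_n^{-1/2}S_{n,j}\|<1$. For each such $j$, Lemma 7(a) gives

$$|\mu_{n,j}(x)-f(x)|\le(B+\lambda^{-1/2}r)\sigma_n(x)\le\alpha_n\sigma_n(x)\quad\text{for all }x.$$

An interval containing more than half of a list of numbers contains their median. □

### A.2 Proof of Theorem 2

*Proof.* Initially, $|\tilde\mu_0-f|\le B\le\alpha_1\sigma_0$. The sequence $\alpha_n$ is nondecreasing, and $Ne^{-\ell/8}\le\delta'$. By Lemma 1 and a union bound, with probability at least $1-\delta'$,

$$|\tilde\mu_{n-1}-f|\le\alpha_n\sigma_{n-1}\quad\text{on }\mathcal X\text{ for all }n\le N.$$

Each point is played $\ell$ times, so Lemma 7(c) gives (3).

For (4), substitute $\alpha_N$ and use $\ell N^{1/p}\le T^{1/p}\ell^{\epsilon/p}$, $\ell\sqrt N\le\sqrt{T\ell}$ and $\gamma_1\le\gamma_N\le\gamma_T$. The remaining rounds cost at most $2B\ell\le2B\sqrt{T\ell}$. □

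### A.3 A remark on the episode length

The algorithm and proof in [8] use $\ell=8\ln(2T/\delta')$, but the statement of their Theorem 6 prints the factor $8\delta/5$ in place of $8$. The same supermartingale covers that choice for large $T$.

Hadamard's inequality gives $\gamma_N\le N\gamma_1$, so $r_N^p\le Tr_1^p$. Split the episodes into at most $1+6\ln T$ intervals on which $r_n^p$ varies by a factor of at most $1.2$. On each interval, take $r$ to be the smallest radius, so that $A_n<0.266$ throughout it. Ville's inequality says that a nonnegative supermartingale starting at $1$ ever reaches $c$ with probability at most $1/c$. The total failure probability is therefore at most $(1+6\ln T)e^{-0.08\ell}$. This tends to zero whenever $\ell$ is at least a positive constant times $\ln T$.

## B Proofs for Truncation

### B.1 Proof of Proposition 3

*Proof.* We embed the standard hypercube lower bound [6, Chapter 24] in an SE kernel. Take

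$$\mathcal X=\{\pm1\}^d,\quad D=[-1,1]^d,\quad T=d^6,\quad\nu=d^{1/4},\quad k(x,x')=e^{-\|x-x'\|^2/(2d^4)}.$$

Let $c(x)=e^{-\|x\|^2/(2d^4)}$. Expanding the exponential gives $k=k'+k''$, where $k'(x,x')=c(x)c(x')(1+\langle x,x'\rangle/d^4)$ has rank at most $d+1$. The remainder $k''$ is positive semidefinite, and $k''(x,x)\le\|x\|^4/d^8\le1/T$ on $D$. By concavity of $\ln\det$,

$$2\gamma_T\le(d+1)\ln(1+T/\lambda)+1/\lambda.$$

Since $\bar\nu\le4\sqrt d$, it follows that $\gamma_T+\bar\nu\sqrt{\gamma_T}=O(d\ln d)$.

Let $\Delta=\frac14\sqrt{\nu/T}$, draw $\theta$ uniformly from $\{\pm\Delta\}^d$, and put $f_\theta(x)=e^{1/(2d^3)}c(x)\langle\theta,x\rangle$. This equals $\langle\theta,x\rangle$ on $\mathcal X$. The expansion of $k$ contains the features $c(x)x_i/d^2$, so $\|f_\theta\|_{\mathcal H}\le\sqrt e\,d^2\|\theta\|\le1$.

Flipping one coordinate of $\theta$ changes every mean payoff by $2\Delta$ in absolute value. The two laws of the history therefore have Kullback–Leibler divergence $2T\Delta^2/\nu=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence the $i$-th coordinate of $x_t$ differs from $\operatorname{sign}\theta_i$ with probability at least $3/8$.

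Let $F\in[0,1]$ be the fraction of pairs $(t,i)$ for which this happens. Then $\mathbb EF\ge3/8$, so $\mathbb P\{F>1/4\}\ge1/6$. Since $\mathcal R_T=2\Delta dTF$, some $\theta$ gives $\mathcal R_T>\frac18d^{9/8}\sqrt T$ with probability at least $1/6$. Taking $d$ large proves the claim. □

### B.2 Proof of Lemma 4

*Proof.* As in [3], write $\hat y_t-f(x_t)=\beta_t+\zeta_t$, where $\zeta_t=\hat y_t-\mathbb E[\hat y_t\mid\mathcal F_{t-1}]$. The definition of $L$ reads $\bar\nu L^{-p}T^{1-p/2}=\Lambda G^{1-p/2}$.

The bias satisfies

$$|\beta_t|\le\mathbb E\big[|y_t|\mathbb 1\{w_t|y_t|>L\}\mid\mathcal F_{t-1}\big]\le\bar\nu(w_t/L)^\epsilon.$$

Since $\sum_{i\le t}\phi_i\otimes\phi_i\preceq W_t$, Lemma 7(b) with $q=2\epsilon$ gives

$$\Big\|W_t^{-1/2}\sum_{i\le t}\beta_i\phi_i\Big\|\le\Big(\sum_{i\le t}\beta_i^2\Big)^{1/2}\le\bar\nu L^{-\epsilon}T^{\frac{1-\epsilon}2}G^{\frac\epsilon2}=L\Lambda\sqrt G.\tag{6}$$

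For the centered part we follow [7, 9]. Let $\|\xi\|\le1$, $z(s)=\|a+s\xi\|$ and $g(s)=\cosh z(s)$. The function $g$ is smooth, and on $[0,1]$,

$$g''=(z')^2\cosh z+\big(\|\xi\|^2-(z')^2\big)\frac{\sinh z}z\le\|\xi\|^2g\le e\|\xi\|^2g(0),$$

where the bound extends by continuity to $z=0$. Since $g'(0)$ is linear in $\xi$, Taylor's formula shows that, for mean-zero $\xi$ with $\|\xi\|\le1$,

$$\mathbb E\cosh\|a+\xi\|\le(1+2\mathbb E\|\xi\|^2)\cosh\|a\|.\tag{7}$$

Put $r=2L\sqrt G$ and $\xi_t=r^{-1}\zeta_tW_t^{-1/2}\phi_t$. Then $\|\xi_t\|\le1$ and

$$\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le v_t:=\frac{\bar\nu w_t^p}{4GL^p},\qquad\sum_{t\le T}v_t\le\frac\Lambda4,$$

where the sum is bounded by Lemma 7(b). Let $Z_t=\|W_t^{-1/2}\sum_{i\le t}\zeta_i\phi_i\|$. By (7) and $W_t^{-1}\preceq W_{t-1}^{-1}$, the process $\cosh(Z_t/r)\exp(-2\sum_{i\le t}v_i)$ is a supermartingale starting at $1$.

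By Ville's inequality, with probability at least $1-\delta$, we have $\cosh(Z_t/r)\le e^{\Lambda/2}/\delta$ for all $t\le T$. On that event $Z_t\le3L\Lambda\sqrt G$. Add (6) and apply Lemma 7(a). □

### B.3 Proof of Theorem 5

*Proof.* Lemmas 4 and 7(c) give $\mathcal R_T\le2\alpha\sqrt{2(1+\lambda)T\gamma_T}$ with probability at least $1-\delta$. Substitute $L\Lambda\sqrt G=\bar\nu^{1/p}T^{1/p-1/2}(G\Lambda)^{\epsilon/p}$ and use $G\le(2+1/\gamma_1)\gamma_T$. □

## C Technical Lemma

The following deterministic facts are standard [1, 3, 11]. We include their proofs.

**Lemma 7.** *Let $x_1,\dots,x_n\in\mathcal X$ be arbitrary.*

*(a) For every $e\in\mathbb R^n$ and $x\in\mathcal X$, the vector $Y=[f(x_i)+e_i]_{i\le n}$ satisfies*

$$|\mathbf k_n(x)^\top(K_n+\lambda I)^{-1}Y-f(x)|\le\Big(B+\lambda^{-1/2}\Big\|W_n^{-1/2}\sum_{i\le n}e_i\phi_i\Big\|\Big)\sigma_n(x).$$

*(b) For $0<q\le2$, we have $\sum_{i\le n}w_i^q\le n^{1-q/2}(2\gamma_n)^{q/2}$.*

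*(c) Suppose each $x_i$ maximizes $g_i+c_i\sigma_{i-1}$, where $|g_i-f|\le c_i\sigma_{i-1}$ on $\mathcal X$ and $c_i\le c$. Then $\sum_{i\le n}(f(x_*)-f(x_i))\le2c\sqrt{2(1+\lambda)n\gamma_n}$.*

*Proof.* (a) Define $\Phi g=[g(x_i)]_{i\le n}$, so that $K_n=\Phi\Phi^*$ and $W_n=\Phi^*\Phi+\lambda I$. The identity $\Phi^*(K_n+\lambda I)^{-1}=W_n^{-1}\Phi^*$ shows that $\sigma_n^2(x)=\lambda\|W_n^{-1/2}\phi(x)\|^2$. It also shows that the error equals $\langle\phi(x),W_n^{-1}(\Phi^*e-\lambda f)\rangle$. Apply the Cauchy–Schwarz inequality and $\|W_n^{-1/2}f\|\le\lambda^{-1/2}B$.

(b) Put $u_i=\sigma_{i-1}^2(x_i)/\lambda\le1/\lambda$. The Sherman–Morrison formula gives $w_i^2=u_i/(1+u_i)\le\ln(1+u_i)$. Successive Schur complements give $\prod_{i\le n}(1+u_i)=\det(I+\lambda^{-1}K_n)$. Hence $\sum_{i\le n}w_i^2\le2\gamma_n$, and Hölder's inequality gives the claim.

(c) The choice of $x_i$ gives $f(x_*)\le g_i(x_i)+c_i\sigma_{i-1}(x_i)\le f(x_i)+2c\sigma_{i-1}(x_i)$. Moreover, $\sigma_{i-1}^2(x_i)=\lambda(1+u_i)w_i^2\le(1+\lambda)w_i^2$. Sum over $i$ and use (b) with $q=1$. □
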